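# Leaky Integrate-and-Fire as Division with Remainder: A Short Proof of the Quantization Theorem and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moser and Lunglmayr showed that the leaky integrate-and-fire (LIF) neuron with *reset-to-mod* is a quantizer whose error in the leaky Alexiewicz norm is bounded by the threshold. We prove this from one identity: at every time, the accumulated error is the remainder of the membrane potential modulo the threshold. The same few lines cover spike trains, discrete time, locally integrable functions and their superpositions, for every leakage $\alpha\in[0,\infty]$. The sign of the remainder gives an equally short proof of their Lipschitz-style bound, without their spike train decomposition. It also determines the worst-case error exactly and confirms their conjecture that the best constant is $2$ for $0<\alpha<\infty$.

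## 1 Introduction

A LIF neuron accumulates its input, forgets it at rate $\alpha$, and emits a spike when its potential reaches a threshold $\vartheta$. Since thresholding is discontinuous, the error analysis of spiking neural networks (SNNs) depends on a suitable distance between spike trains. Moser and Lunglmayr [2023a] use a leaky variant $\|\cdot\|_{A,\alpha}$ of the norm of Alexiewicz [1948]. Their central result is the quantization theorem
$$\|\mathrm{LIF}_{\vartheta,\alpha}(\eta)-\eta\|_{A,\alpha}<\vartheta, \tag{1}$$
stated for spike trains (their Theorem 5) and for piecewise continuous functions (their Theorem 1). Building on it, they obtain for spike trains the Lipschitz-style bound (their Theorem 3)
$$\|\mathrm{LIF}_{\vartheta,\alpha}(\eta+\nu)-\mathrm{LIF}_{\vartheta,\alpha}(\eta)\|_{A,\alpha}\le\gamma(\alpha)\,\big\lceil\|\nu\|_{A,\alpha}/\vartheta\big\rceil\,\vartheta. \tag{2}$$
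Here $\gamma(0)=\gamma(\infty)=1$. For all other $\alpha$ they prove $\gamma(\alpha)\in[2,3]$ and conjecture $\gamma(\alpha)=2$.

The existing proofs of the full quantization theorem have two stages. Spike trains are treated by an induction written in terms of an auxiliary leaky addition $\oplus$ [Moser and Lunglmayr, 2023b]. Other signals are then replaced by a surrogate spike train with the same output. The surrogate comes from the mean value theorem in Moser and Lunglmayr [2023a], and from integration between firing times in Moser and Lunglmayr [2024a]. For zero leakage, Moser and Lunglmayr [2024b] propose a shortcut through a closed formula, but that formula can fail when the input changes sign (Section 5.1).

We show that one stage suffices. The accumulated error is always of the form $z-q(z)$, where $q$ is truncation to a multiple of $\vartheta$. The size of this remainder gives the quantization theorem, and its sign gives (2).

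Reading the potential as an accumulated error is an old idea. It appears in the filter form of the LIF model [Gerstner et al., 2014, Section 1.3], in sigma-delta modulation [Daubechies and DeVore, 2003] and in predictive spike coding [Boerlin et al., 2013]. Two earlier arguments are closest to ours. Appendix C of Moser and Lunglmayr [2023a] identifies error and residual at the firing times, for spike train inputs. Carbajal and Romero [2024, proof of Lemma 3.3] split the leaky integral as we do, for bounded inputs without impulses, where all residuals vanish. Our contribution to (1) is to merge these cases into one identity valid at all times. We know of no earlier use of the sign argument for (2), although order comparisons for neurons with a single polarity are familiar; see, e.g., Dou et al. [2026, Section 5.2].

Section 2 recalls the model. Section 3 proves the quantization theorem and makes precise in which sense (1) is strict for functions. Section 4 treats additive errors in neurons and networks. Section 5 compares the proofs.

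## 2 Preliminaries

Fix $\vartheta>0$ and $\alpha\in[0,\infty]$. For $\alpha=\infty$, read $e^{-\alpha t}$ as $1$ if $t=0$ and as $0$ if $t>0$. A *signal* is a sum
$$\eta=f+\sum_i a_i\delta_{t_i},$$
where $f:[0,\infty)\to\mathbb R$ is locally integrable, $a_i\in\mathbb R$, and the times $0<t_1<t_2<\cdots$ have no finite accumulation point. We write $\eta\{t\}$ for the amplitude of the impulse at $t$, which is $0$ if there is none. Signals with $f=0$ and finitely many impulses form the space $\mathbb S$ of *spike trains*, with zero element $\emptyset$.

Integrals may be taken in the sense of Lebesgue or of Henstock–Kurzweil, which includes improper Riemann integrals. Thus every piecewise continuous function that the neuron can integrate is a signal.

The truncation $q(z):=\operatorname{sgn}(z)\lfloor |z|/\vartheta\rfloor\,\vartheta$ takes values in $\vartheta\mathbb Z$ and vanishes exactly for $|z|<\vartheta$. Because it rounds towards zero,
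$$|z-q(z)|<\vartheta\qquad\text{and}\qquad \big(z-q(z)\big)\,q(z)\ge0. \tag{3}$$

The LIF neuron with *reset-to-mod* starts at time $\tau_0=0$ with residual $r_0=0$. After the $k$-th firing its potential is
$$v_k(t):=e^{-\alpha(t-\tau_k)}r_k+\int_{(\tau_k,t]}e^{-\alpha(t-x)}\eta(x)\,dx. \tag{4}$$
The next firing time $\tau_{k+1}$ is the first $t>\tau_k$ with $|v_k(t)|\ge\vartheta$. The emitted amplitude and the new residual are
$$b_{k+1}:=q\big(v_k(\tau_{k+1})\big),\qquad r_{k+1}:=v_k(\tau_{k+1})-b_{k+1}. \tag{5}$$
If there is no such $t$, then $\tau_{k+1}=\infty$ and the recursion stops. The output is $\mathrm{LIF}(\eta)=\mathrm{LIF}_{\vartheta,\alpha}(\eta):=\sum_{k\ge1}b_k\delta_{\tau_k}$.

For $\eta\in\mathbb S$ the modulus of the potential cannot grow between input spikes. Hence the neuron fires only at input times, and $\mathrm{LIF}(\eta)\in\mathbb S$. For general signals, Appendix A checks that the firing times are well defined and do not accumulate. The discrete-time model
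$$z_0=0,\qquad z_{n+1}=\beta\big(z_n-q(z_n)\big)+a_{n+1},$$
with outputs $q(z_n)$, is the case $f=0$, $t_n=n$, $e^{-\alpha}=\beta$.

These are the recursions used in Appendix C of Moser and Lunglmayr [2023a] and written out in Moser and Lunglmayr [2024b, (3) and (4)]. The preliminaries of the former paper print a different kernel and, in discrete time, a different order of leak and reset. We follow the model of their proofs.

## 3 Why Is LIF a Quantizer?

### 3.1 The Leaky Alexiewicz Norm

For a signal $\eta$ put
$$A\eta(t):=\int_{(0,t]}e^{-\alpha(t-x)}\eta(x)\,dx,\qquad \|\eta\|_{A,\alpha}:=\sup_{t\ge0}|A\eta(t)|.$$
The map $A$ is linear, and splitting the integral at $\tau\in[0,t]$ gives
$$A\eta(t)=e^{-\alpha(t-\tau)}A\eta(\tau)+\int_{(\tau,t]}e^{-\alpha(t-x)}\eta(x)\,dx. \tag{6}$$
In particular, if $f=0$, then between spikes $A\eta$ stays constant or moves towards zero. On $\mathbb S$ the supremum is therefore attained and equals $\max_n\big|\sum_{i\le n}a_ie^{-\alpha(t_n-t_i)}\big|$. This is the norm of Moser and Lunglmayr [2023a].

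### 3.2 Quantization of Signals and Spike Trains

**Theorem 1 (LIF as Quantization).** *Let $\eta$ be a signal, $s:=\mathrm{LIF}(\eta)$ and $u:=A(\eta-s)$. The amplitudes of $s$ lie in $\vartheta\mathbb Z$, and for every $t\ge0$*
$$|u(t)|<\vartheta\qquad\text{and}\qquad u(t)\,s\{t\}\ge0. \tag{7}$$
*Hence $\|s-\eta\|_{A,\alpha}\le\vartheta$, with strict inequality whenever the supremum is attained, in particular for all $\eta\in\mathbb S$.*

**Proof.** Suppose $u(\tau_k)=r_k$, which is true for $k=0$, and let $\tau_k<t\le\tau_{k+1}$. The output has no spike in $(\tau_k,t)$. Moreover $s\{t\}=q(v_k(t))$, both sides being zero unless $t=\tau_{k+1}$. So (6), applied to $\eta-s$ with $\tau=\tau_k$, reads
$$u(t)=v_k(t)-q\big(v_k(t)\big). \tag{8}$$
At $t=\tau_{k+1}$ this says $u(\tau_{k+1})=r_{k+1}$. Thus (8) holds on every interval, and (7) is (3) with $z=v_k(t)$. $\square$

**Remark (Strictness for Functions).** Moser and Lunglmayr [2023a] define the leaky norm as a maximum over spike times, and their proof for functions evaluates the error at the points of a partition. Theorem 1 contains that statement, since (7) is strict at every time.

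If the norm is the supremum over all times, as here and in Moser and Lunglmayr [2024a], then "$\le$" cannot be replaced by "$<$" for functions. Take $\alpha=0$, $\vartheta=1$ and $\eta=\mathbf 1_{[0,1]}$. Then $s=\delta_1$ and $u(t)=t$ on $[0,1)$, so the supremum is $1$.

The other properties attached to the quantization theorem follow at once.

**Corollary 1 (Projection and Quasi Isometry).** *For every signal $\eta$,*
$$\mathrm{LIF}\big(\mathrm{LIF}(\eta)-\eta\big)=\emptyset\qquad\text{and}\qquad\mathrm{LIF}\big(\mathrm{LIF}(\eta)\big)=\mathrm{LIF}(\eta).$$
*For $\eta_1,\eta_2\in\mathbb S$, the distances $\|\mathrm{LIF}(\eta_1)-\mathrm{LIF}(\eta_2)\|_{A,\alpha}$ and $\|\eta_1-\eta_2\|_{A,\alpha}$ differ by less than $2\vartheta$.*

**Proof.** On input $s-\eta$ the potential $v_0$ equals $-u$, which never reaches the threshold. An input consisting of impulses with amplitudes in $\vartheta\mathbb Z$ is reproduced, since by (5) each impulse is emitted whole and leaves residual $0$. The last claim follows from Theorem 1 and the triangle inequality. $\square$

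## 4 Additive Errors and the Origin of the Resonance

We now perturb the input. The triangle inequality allows an excess of $2\vartheta$, one threshold for each of the two quantization errors. The sign condition in (7) removes one of them.

**Theorem 2 (Additive Error Bound).** *Let $\eta,\nu$ be signals, $s:=\mathrm{LIF}(\eta)$ and $s':=\mathrm{LIF}(\eta+\nu)$. For every $t\ge0$,*
$$|A(s'-s)(t)|<\|\nu\|_{A,\alpha}+\vartheta.$$

**Proof.** Suppose that $A(s'-s)(t)\ge\|\nu\|_{A,\alpha}+\vartheta$ for some $t$. The function $A(s'-s)$ starts at zero and does not move away from zero between spikes. So there is a first such $t$, and there $s'\{t\}>s\{t\}$. The errors $u=A(\eta-s)$ and $u'=A(\eta+\nu-s')$ satisfy
$$u(t)-u'(t)=A(s'-s)(t)-A\nu(t)\ge\vartheta.$$
Both have modulus less than $\vartheta$, so $u(t)>0>u'(t)$. The sign condition in (7) now gives $s\{t\}\ge0\ge s'\{t\}$, a contradiction. Exchanging the two inputs gives the lower bound. $\square$

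For $x\ge0$ define the worst-case output error
$$\omega_\alpha(x):=\sup\big\{\|\mathrm{LIF}(\eta+\nu)-\mathrm{LIF}(\eta)\|_{A,\alpha}:\ \eta,\nu\in\mathbb S,\ \|\nu\|_{A,\alpha}\le x\big\}.$$
This function is nondecreasing, and $\omega_\alpha(0)=0$.

**Corollary 2 (Sharp Lipschitz-Style Bound).** *For $x>0$,*
$$\omega_\alpha(x)=\begin{cases}\lceil x/\vartheta\rceil\,\vartheta,&\alpha\in\{0,\infty\},\\ x+\vartheta,&0<\alpha<\infty.\end{cases}$$
*Consequently (2) holds, and its best constants are $\gamma(0)=\gamma(\infty)=1$ and $\gamma(\alpha)=2$ for $0<\alpha<\infty$.*

**Proof.** Put $m:=\lceil x/\vartheta\rceil\vartheta$, so that $x\le m<x+\vartheta$. Theorem 2 gives $\omega_\alpha(x)\le x+\vartheta$ for all $\alpha$.

Let $\alpha\in\{0,\infty\}$. Then $|A(s'-s)(t)|$ is a multiple of $\vartheta$ that is less than $x+\vartheta$, so it is at most $m$. Equality holds for $\eta=(m-x)\delta_1$ and $\nu=x\delta_1$, where $s=\emptyset$ and $s'=m\delta_1$.

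Let $0<\alpha<\infty$ and $0<\varepsilon<\min(x,\vartheta)$. Choose $h>0$ with $\beta:=e^{-\alpha h}=(x-\varepsilon)/m$, and set
$$\psi:=m\delta_1+\vartheta\delta_{1+h},\qquad \nu:=x\delta_1+(1-\beta)x\,\delta_{1+h},\qquad \eta:=\psi-\nu.$$
At both spike times $A\nu$ equals $x$, so $\|\nu\|_{A,\alpha}=x$. At these times $A\eta$ equals $m-x$ and $\vartheta-\varepsilon$, so $\mathrm{LIF}(\eta)=\emptyset$. On the other hand, $\mathrm{LIF}(\eta+\nu)=\psi$ and $A\psi(1+h)=x+\vartheta-\varepsilon$. Letting $\varepsilon\to0$ gives $\omega_\alpha(x)=x+\vartheta$. Finally, $x+\vartheta\le2m$, with equality at $x=\vartheta$. $\square$

This explains the jump of $\gamma$ at $\alpha=0$ and $\alpha=\infty$, which Moser and Lunglmayr describe as a resonance-type phenomenon. The bound of Theorem 2 is the same for every leakage. At the two endpoints the output distance is confined to $\vartheta\mathbb Z$, and the strict bound drops to the next multiple of $\vartheta$ below it.

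A feed-forward SNN with weight matrices $W^{(1)},\dots,W^{(L)}$ maps input spike trains $\eta^{(0)}_i$ to output spike trains $\eta^{(L)}_j$ by
$$\eta_j^{(k)}=\mathrm{LIF}\Big(\sum_i w^{(k)}_{ji}\eta_i^{(k-1)}\Big).$$
Write $\widetilde W^{(k)}:=(|w^{(k)}_{ji}|)_{j,i}$.

**Corollary 3 (Global Bound for SNNs).** *For two inputs, let $d^{(k)}$ be the vector of $\|\cdot\|_{A,\alpha}$-distances between corresponding spike trains in layer $k$. Then, coordinatewise,*
$$d^{(L)}\le\omega_\alpha\Big(\widetilde W^{(L)}\,\omega_\alpha\big(\cdots\,\omega_\alpha(\widetilde W^{(1)}d^{(0)})\cdots\big)\Big).$$

**Proof.** By the triangle inequality, the inputs to layer $k$ differ by at most $\widetilde W^{(k)}d^{(k-1)}$. Hence $d^{(k)}\le\omega_\alpha(\widetilde W^{(k)}d^{(k-1)})$. Iterate, using that $\omega_\alpha$ is nondecreasing. $\square$

For $\vartheta=1$ we have $x\le\omega_\alpha(x)\le\gamma(\alpha)\lceil x\rceil$. So Corollary 3 implies Theorem 4 of Moser and Lunglmayr [2023a], with their layer map read as $\Gamma_\alpha(x)=\gamma(\alpha)\lceil x\rceil$, as in (2). Section 5.2 explains this reading.

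## 5 Evaluation

### 5.1 Comparison with Earlier Proofs

The table lists what each result requires in Moser and Lunglmayr [2023a, 2023b, 2024a] and what it requires here.

| Result | Earlier proofs | This paper |
|---|---|---|
| Quantization, spike trains | The operation $\oplus$, and separate recursions for residual and error matched by induction | Identity (8) |
| Quantization, discrete time | The same argument with $\oplus$ redefined | No further step |
| Quantization, functions | A surrogate spike train, equality of the two outputs, and transfer of the bound | No further step |
| (2), $\alpha\in\{0,\infty\}$ | A decomposition algorithm, a case analysis for unit perturbations, and a telescoping sum | Theorem 2 and integrality |
| (2), $0<\alpha<\infty$ | A separate estimate giving $\gamma\le3$ | Theorem 2, giving $\gamma\le2$ |

For $\alpha=0$, Moser and Lunglmayr [2024b, Theorem 2] derive (1) from the formula $A(\mathrm{LIF}(\eta))=q(A\eta)$. This does not hold for all signed inputs. For $\vartheta=1$ and $\eta=\delta_1-\frac12\delta_2$ the output is $\delta_1$, so at $t=2$ the left side is $1$ and the right side is $q(\frac12)=0$. Identity (8) truncates the current potential instead of the total input, and it holds for all signs and all leakages.

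### 5.2 Rounding in the Network Bound

Theorem 4 of Moser and Lunglmayr [2023a] is printed with $\Gamma_\alpha(x)=\lceil\gamma(\alpha)x\rceil$. For $\alpha\in\{0,\infty\}$ this agrees with $\gamma(\alpha)\lceil x\rceil$. For other $\alpha$ it is too small.

To see this, take one neuron with $\vartheta=1$ and weight $\frac16$. Let $\nu=\delta_1+\delta_{1+h}$ with $e^{-\alpha h}=\frac16$, and let $\eta=5\nu$. On input $\eta$ the potential peaks at $\frac{35}{36}$, so the output is $\emptyset$. On input $\eta+\nu$ the output is $\nu$, which has norm $\frac76$. The printed bound would be $\Gamma_\alpha\big(\frac16\,\Gamma_\alpha(\frac76)\big)=1$.

## 6 Outlook and Conclusion

The quantization theorem and the Lipschitz-style bound both rest on the two properties (3) of truncation. Identity (8) transfers them to the neuron for all inputs and leakages at once, with no boundedness assumption on the input. For a single neuron, the resulting bound on additive errors is exact. For networks, Corollary 3 treats each layer as a separate worst case, and we leave open which weight matrices allow these worst cases to occur together.

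## Appendix A: The Firing Times Are Well Defined

If $\alpha=\infty$, then $v_k(t)=\eta\{t\}$ for $t>\tau_k$. The firing times are then among the $t_i$, and there is nothing to prove.

Let $\alpha<\infty$. The function $e^{\alpha x}f(x)$ is locally integrable and has a continuous indefinite integral; see Bartle [2001] for the Henstock–Kurzweil case. Hence $A\eta$ and $v_k$ are right-continuous and have left limits. Since $|v_k(\tau_k)|=|r_k|<\vartheta$, the set $\{t>\tau_k:|v_k(t)|\ge\vartheta\}$ is either empty or has a least element.

Suppose that $\tau_k\uparrow T<\infty$. Since $A\eta$ has a left limit at $T$,
$$I_k:=A\eta(\tau_{k+1})-e^{-\alpha(\tau_{k+1}-\tau_k)}A\eta(\tau_k)\longrightarrow0.$$
By (6), $I_k$ is the integral in (4) at $t=\tau_{k+1}$. So (3) and (5) give
$$|r_{k+1}|=|v_k(\tau_{k+1})|-|b_{k+1}|\le|r_k|+|I_k|-\vartheta.$$
Then $|r_k|$ would eventually be negative, which is impossible. $\square$
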